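# Dimension-free evaluation and exact sampling for the ratio of the largest eigenvalue to the trace of a Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the null distribution of the ratio of the largest eigenvalue to the trace of a Wishart matrix can be evaluated, and sampled exactly, at a cost that does not grow with the size of the matrix. The results cover real and complex white Wishart matrices and, more generally, the $\beta$-Laguerre ensemble with any fixed $\beta>0$. A deterministic algorithm returns any tail probability with absolute error $2^{-L}$, using a number of operations that is polynomial in $L$ and free of both dimensions. A second algorithm draws the ratio exactly in a bounded expected number of operations. Both results extend to the Tracy–Widom law of every order $\beta$. Costs are counted in exact real arithmetic, with constants that depend on $\beta$.

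## 1. Introduction

Let $\mathbf X$ be an $n\times p$ matrix of independent standard Gaussian entries, real ($\beta=1$) or complex ($\beta=2$). Transposing if necessary, we take $n\ge p\ge2$. Write $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of $\mathbf X^H\mathbf X$ and $T$ for their sum, and set
$$U_{n,p}=p\lambda_1/T,\qquad \alpha_{n,p}(x)=\Pr(U_{n,p}>x).\tag{1}$$
The statistic $U_{n,p}$ tests sphericity against a rank-one perturbation when the noise level is unknown, and $\alpha_{n,p}$ gives its $p$-value.

Finite-sample formulas and recursions for $\lambda_1$ or $U_{n,p}$ appear in [3, 5, 12]. Their size grows with the dimension. The Tracy–Widom approximation and Nadler's correction [16] avoid this growth, but their error is determined by $n$ and $p$ and cannot be prescribed. The limiting laws themselves are evaluated numerically by Bornemann [2] for $\beta=1,2,4$ and by Trogdon and Zhang [19] for general $\beta$.

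Simulation faces the same trade-off. Building on Jiang et al. [14], He and Xu [13] constructed an asymptotically efficient importance sampling estimator of $\alpha_{n,p}(x)$. They count $O(p^3)$ operations per replication for a full matrix and $O(p^2)$ for the bidiagonal model of Dumitriu and Edelman [8]. Computing only the top eigenvalue, as in [10], still requires $2p-1$ random entries. Keeping a leading block of size proportional to $p^{1/3}$, in the manner of Edelman and Persson [9], is faster but changes the distribution. The closest exact result that we know is the sublinear generator of Devroye and Hamdan [7] for one uniformly chosen eigenvalue of the Gaussian unitary ensemble.

The cost comparison in [13] suggests a question: must an exact replication of $U_{n,p}$ become more expensive as the matrix grows? We show that it need not. The expected cost of an exact draw is bounded over all $n$ and $p$. Moreover, $\alpha_{n,p}(x)$ can be computed deterministically, with relative error $\varepsilon$, at a cost polynomial in $\ln[2/\{\varepsilon\alpha_{n,p}(x)\}]$. We also obtain an exact generator for the Tracy–Widom law of arbitrary order, which to our knowledge is the first.

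Section 2 gives the algorithms and states the results. Section 3 discusses their scope. The proofs are in Sections 4 and 5.

## 2. Dimension-free evaluation and sampling

Fix $\beta>0$ and put
$$b=\beta/2,\quad A=bn,\quad B=bp,\quad N=bnp,\quad a=b(n-p+1).$$
We let the eigenvalues have density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^p\lambda_i^{a-1}e^{-\lambda_i}.\tag{2}$$
For $\beta=1,2$ this is the Wishart density, up to a scale factor that cancels in (1). By homogeneity, $T$ is gamma distributed with shape $N$ and is independent of $U_{n,p}$.

An *operation* is an addition, subtraction, multiplication, division, comparison, exponential or logarithm of real numbers, or the draw of a uniform variable. This is the usual model for exact variate generation [6], except that we do not use the integer-part operation. The letters $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line. The integers $C_0,C_1,C_2$ also depend only on $\beta$ and are built into the algorithms.

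Set
$$\rho=(p/n)^{1/2},\qquad h=B^{-1/3},\qquad \sigma=\rho h^2/(1+\rho)^2,\tag{3}$$
and define standardized variables $X$ and $Y$ by
$$\lambda_1=A(1+\rho)^2(1+\sigma X),\qquad U_{n,p}=(1+\rho)^2(1+\sigma Y).\tag{4}$$
Let $G$ and $g$ be the distribution function and density of $Y$.

The idea is to add a spike to the model. The distribution function of $\lambda_1$ then solves a parabolic equation in two variables, in which $n$ and $p$ appear only as coefficients. We solve this equation by least squares and then remove the effect of the trace.

**Algorithm 1.** The inputs are $n,p,x$ and an integer $L\ge C_0$ with $p\ge L^{C_0}$.

*Step 1.* Put $R=L^3$, $\delta=4^{-L}$, $\kappa=1+2Rh$ and $\gamma=h+(1+\rho\kappa)v$. For $(s,v)\in\Omega=[-R,R]\times[0,1/R]$, define
$$\mathcal L=\tau\partial_s+\mathcal A\partial_v^2+\mathcal B\partial_v,\tag{5}$$
where
$$\tau=b(1+\rho)^2(1+\sigma s),\qquad \mathcal A=\frac{v(v+h)\gamma^2}{\kappa},\qquad \mathcal B=\frac{(1-2Rv)^2+2v\gamma^2}{\kappa}-sv(v+h)+h\rho v\gamma .$$

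*Step 2.* Among polynomials $P(s,v)$ of degree at most $L^{C_1}$ in each variable, minimize
$$\iint_\Omega\{(\mathcal LP)^2+\delta^2P^2\}\,ds\,dv+\int_{-R}^RP(s,1/R)^2\,ds+\int_0^{1/(2R)}\{P(R,v)-1\}^2\,dv.\tag{6}$$

*Step 3.* Write $P(s,0)=\sum_jc_j(1+\sigma s)^j$ and put
$$\widehat G_L(y)=\sum_jc_j(1+\sigma y)^j\prod_{i=1}^j(1-i/N).\tag{7}$$
Solve $x=(1+\rho)^2(1+\sigma y)$ for $y$. Return $1-\widehat G_L(y)$ if $|y|\le R/2$, return $1$ if $y<-R/2$, and return $0$ otherwise.

The minimization is a positive definite linear system with explicit entries, so the algorithm takes at most $L^C$ operations. When $p<L^{C_0}$, a cost polynomial in $p$ is affordable. For that case, Step 5 of Section 4 gives a method whose cost is free of $n$.

**Theorem 1.** *Fix $\beta>0$. For all $n\ge p\ge2$, all $x$ and all $L\ge1$, a deterministic algorithm computes $\alpha_{n,p}(x)$ with absolute error at most $2^{-L}$ in at most $CL^C$ operations. For $x<p$ and $0<\varepsilon<1$, relative error $\varepsilon$ is attained in at most $C\ln^C[2/\{\varepsilon\alpha_{n,p}(x)\}]$ operations.*

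To sample, we fill the region under $g$ with rectangles. A *cell* of level $k\ge0$ is an interval $I=[i2^{-k},(i+1)2^{-k})$ with $i\in\mathbb Z$. Section 5 constructs deterministic heights $\ell(I)$, computable in $C(k+1)^C$ operations. They do not decrease from a cell to its halves, and they satisfy
$$0\le\ell(I)\le g\ \text{ a.e. on }I,\qquad \sum_{I\text{ of level }k}\ell(I)|I|\ge1-C\exp(-k^c).\tag{8}$$

**Algorithm 2.**

*Step 1.* Draw a uniform $V$ on $[0,1]$. Searching outward from $0$, find the integer $i$ with $G(i)\le V<G(i+1)$. Put $I=[i,i+1)$, $W=V-G(i)$ and $\ell_0=0$.

*Step 2.* If $W<\{\ell(I)-\ell_0\}|I|$, draw $Y$ uniformly on $I$, return the value of $U_{n,p}$ in (4), and stop. Otherwise subtract $\{\ell(I)-\ell_0\}|I|$ from $W$ and set $\ell_0=\ell(I)$.

*Step 3.* Let $I'$ be the left half of $I$. If $W<\int_{I'}g-\ell_0|I'|$, replace $I$ by $I'$. Otherwise subtract this quantity from $W$ and replace $I$ by its right half. Go to Step 2.

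The values of $G$ are kept in symbolic form. Each comparison is decided by applying Theorem 1 with increasing $L$ until the sign is certain, so no approximation enters the output.

**Theorem 2.** *Fix $\beta>0$. For all $n\ge p\ge2$, Algorithm 2 stops almost surely, and its output has exactly the law of $U_{n,p}$. Its number of operations $\mathcal N$ satisfies*
$$\sup_{n\ge p\ge2}\Pr(\mathcal N>r)\le C\exp(-r^c),\qquad r\ge1.$$
*In particular, $\mathrm E(\mathcal N)$ is bounded uniformly in $n$ and $p$.*

Gamma variables can be generated in uniformly bounded expected time [6, Chapter IX]. Drawing an independent $T$ therefore gives the pair $(\lambda_1,T)$ exactly, again at bounded expected cost.

**Corollary 1.** *Fix $\beta>0$. The Tracy–Widom distribution function of order $\beta$ can be computed with absolute error $2^{-L}$ in $CL^C$ operations, and the law can be sampled exactly with finite expected cost.*

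**Remark 1.** The estimator of [13] applies when $p/n$ converges and $x$ is fixed above the spectral edge. At a fixed confidence level, its cost is $O(p^2\varepsilon^{-2}\alpha_{n,p}^{-\eta})$ for every $\eta>0$. In that regime $\ln(1/\alpha_{n,p})$ is of order $n$, so the bound in Theorem 1 is polynomial in $n$ and $\ln(1/\varepsilon)$. At any fixed significance level, the bound does not involve the dimensions.

**Remark 2.** Several ingredients have earlier sources. The equation $\mathcal LF=0$ is a finite-size form of the boundary value problem of Bloemendal and Virág [1], and related finite-size equations appear in Rumanov [18]. Formula (7) applies Davis's relation [5] between $\lambda_1$ and $U_{n,p}$ to a polynomial. Deciding comparisons through convergent bounds is the principle of the series method [6]. The contribution here is the error analysis, uniform in $n$ and $p$, that makes these ingredients dimension-free.

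## 3. Conclusions and extensions

Under the null hypothesis, the cost of evaluating the distribution of $U_{n,p}$ is bounded in terms of the requested accuracy alone, and exact sampling has bounded expected cost.

These are complexity results. We have not optimized the exponents or implemented the algorithms, and we do not claim that they are faster at the matrix sizes tabulated in [13]. We have also not analyzed rounding errors. Any count of bit operations must depend on $\ln n$, if only to read the input.

He and Xu also consider the sum of the $k$ largest eigenvalues divided by the trace. Our argument does not cover that statistic for $k\ge2$, and we leave open whether it can be sampled at bounded cost.

## 4. Proof of Theorem 1

The main task is to show that, for $L\ge C_0$ and $p\ge L^{C_0}$,
$$\sup_{|y|\le R/2}|\widehat G_L(y)-G(y)|\le2^{-L},\qquad \Pr(|Y|\ge R/2)\le2^{-L}.\tag{9}$$
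The argument has five steps.

1. We derive the parabolic equation.
2. We estimate its boundary values and prove stability.
3. We bound the derivatives of its solution and deduce that $P$ is accurate.
4. We pass from $\lambda_1$ to $U_{n,p}$ and obtain (9).
5. We treat the case $p<L^{C_0}$.

**Step 1.** Let $d_1,\dots,d_p,e_1,\dots,e_{p-1}$ be independent gamma variables of unit scale, where $d_j$ has shape $b(n-j+1)$ and $e_j$ has shape $b(p-j)$. Put $e_0=0$. Let $\mathbf W$ be the symmetric tridiagonal matrix with
$$W_{jj}=d_j+e_{j-1},\qquad W_{j,j+1}=(d_je_j)^{1/2}.$$
By [8], its eigenvalues have density (2). The squared first components $q_1,\dots,q_p$ of its unit eigenvectors are independent of the eigenvalues and follow the Dirichlet$(b,\dots,b)$ law. In particular, $d_1=\sum_i q_i\lambda_i$.

For $t,\theta>0$, define
$$F(t,\theta)=\theta^A\,\mathrm E\{e^{(1-\theta)d_1}\mathbf 1(\lambda_1\le t)\}.$$
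This is the distribution function of $\lambda_1$ when $d_1$ is replaced by $d_1/\theta$. Hence $F$ is nondecreasing in both variables, tends to $0$ as $\theta\to0$, and tends to $1$ as $t\to\infty$. We claim that
$$btF_t+\theta(1-\theta)F_{\theta\theta}+\{t\theta(1-\theta)-(A-1)(1-\theta)-B\theta\}F_\theta=0.\tag{10}$$

*Proof of (10).* For $\mu\in[0,1]^p$, put $\Phi=\prod_{i<j}|\mu_i-\mu_j|^\beta\prod_i\mu_i^{a-1}$ and $S=\sum_i\mu_i$. For $|\zeta|<1$, let
$$\Psi=\Phi e^{-tS}\prod_i(1-\zeta\mu_i)^{-b},\qquad M=\int\Psi\,d\mu=\sum_{k\ge0}m_k(t)\zeta^k.$$
The coefficient of $\zeta^k$ in $\prod_i(1-\zeta\mu_i)^{-b}$ equals $(B)_k\,\mathrm E(\sum_i q_i\mu_i)^k/k!$, where $(B)_k$ is the rising factorial. The substitution $\lambda=t\mu$ therefore gives
$$F=\text{const}\cdot\sum_{k\ge0}f_k(t)E_k(\theta),\qquad f_k=\frac{t^{N+k}m_k}{(B)_k},\qquad E_k=\theta^A(1-\theta)^k.$$
The series converges like an exponential series, so $F$ is smooth and may be differentiated term by term.

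With $r_i=\mu_i/(1-\zeta\mu_i)$, differentiation gives
$$\Psi^{-1}\sum_i\partial_i(\mu_i\Psi)=N-tS+b\zeta\sum_ir_i,$$
$$\Psi^{-1}\sum_i\partial_i(r_i\Psi)=N+\{(A+B+1)\zeta-t\}\sum_ir_i+\zeta^2\Big\{\sum_ir_i^2+b\Big(\sum_ir_i\Big)^2\Big\}.$$
The function $\mu_i-(1-\zeta)r_i$ vanishes at $\mu_i=0$ and at $\mu_i=1$. Integrating the corresponding divergence and using $bN=AB$, we get
$$AB\zeta M+b(tM_t+\zeta M_\zeta)=(1-\zeta)\big[\{(A+B+1)\zeta-t\}M_\zeta+\zeta^2M_{\zeta\zeta}\big].$$
Comparing coefficients, with $f_{-1}=0$, yields
$$btf_k'+t(A+k-1)f_{k-1}-\{(A+k)(B+k)+tk\}f_k+(k+1)(B+k)f_{k+1}=0.$$
The $\theta$-part of the operator in (10) sends $E_k$ to
$$k(B+k-1)E_{k-1}-\{(A+k)(B+k)+tk\}E_k+t(A+k)E_{k+1}.$$
Multiplying by $f_k$ and summing proves (10). $\square$

Now substitute $t=A(1+\rho)^2(1+\sigma s)$, $\theta=1/(1+\rho z)$ and $z=1-hw$, with $w\le1/h$. After multiplication by $\rho h^2$, equation (10) reads $\mathcal LF=0$, where
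$$\mathcal L=\tau\partial_s+z(1+\rho z)^2\partial_w^2+\mathcal D\partial_w,\qquad \mathcal D=sz-w^2-h\rho z(1+\rho z).\tag{11}$$
The further substitution $w=(1-2Rv)/(v+h)$ gives $z=\kappa v/(v+h)$ and turns (11) into (5). The values $v=0$, $1/(2R)$, $1/R$ correspond to $w=1/h$, $0$, $-R/(1+Rh)$. At $v=0$ there is no spike, and $F$ equals $F_0(s)=\Pr(X\le s)$.

**Step 2.** In this step, $R$ may be any sufficiently large number with $hR^3\le1$.

We use the following maximum principle. Suppose that $\tau>0$ and $\mathcal Lu\ge0$ on $[s_0,s_1]\times[w_0,w_1]$. Then $u$ attains its maximum on one of the sides $s=s_1$, $w=w_0$, $w=w_1$. The last side can be omitted when $w_1=1/h$, because there the second-order coefficient vanishes and $\mathcal D<0$. Both statements follow by examining a maximum of $u+\epsilon s$ and letting $\epsilon\downarrow0$. We call $\omega$ a supersolution if $\mathcal L\omega\le0$.

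The boundary estimates are
$$\begin{aligned}F&\le Ce^{-c\sqrt R}&&\text{if }s\le-R,\text{ or if }s\le R\text{ and }w\le-R/2,\\ 1-F&\le Ce^{-c\sqrt R}&&\text{if }s\ge R\text{ and }w\ge0.\end{aligned}\tag{12}$$

*Proof of (12).* Let $\psi=3+\arctan(w/\sqrt R)$. Then $1\le\psi\le5$, $\psi'=\sqrt R/(R+w^2)$, and
$$z(1+\rho z)^2|\psi''|\le(2+h|w|)^3|\psi''|\le C/R.$$
Hence $e^s\psi$ is a supersolution wherever $|s|\le2R$ and $\mathcal D\le-c(R+w^2)$.

This condition holds for $-R\le s\le-R/2$, since either $z\ge1/2$ or $w^2\ge R$. As $F\to0$ when $w\to-\infty$, the maximum principle gives $F\le e^{s+R/2}\psi$ on this strip. By monotonicity in $s$, the case $s\le-R$ follows.

For $R\le s\le2R$ and $w\le-R/4$, we have $\mathcal D\le-w^2/2$ and
$$\mathcal Lz^{-1/h}=z^{-1/h-1}\{(1+h)(1+\rho z)^2+\mathcal D\}\le0.$$
On this region, therefore, $F\le e^{s-2R}\psi+\{(1+hR/4)/z\}^{1/h}$. Taking $s=R$ and $w\le-R/2$ gives the second case.

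Finally, for $s\ge R/2$ and $w\ge-\sqrt R/4$,
$$\mathcal Lz^{1/h}=z^{1/h-1}\{(1-h)(1+\rho z)^2-\mathcal D\}\le z^{1/h-1}(C+w^2-sz).$$
The last expression can be positive only if $w>\sqrt R/4$ and $z<(C+w^2)/s$. In that case it is at most
$$s^{-2}(C+w^2)^3e^{-w/2}\le Cs^{-2}e^{-c\sqrt R}.$$
Since $\tau\ge b$, the function
$$\chi=z^{1/h}+Ce^{-c\sqrt R}/s$$
is a supersolution on this region for suitable constants. It exceeds $e^{\sqrt R/5}$ at $w=-\sqrt R/4$, and $1-F\to0$ uniformly on the region as $s\to\infty$. Thus $1-F\le e^{-\sqrt R/5}\chi$. Since $\chi\le2$ for $w\ge0$, the last case follows. $\square$

These estimates say nothing about most of the segment $s=R$, $w<0$. We next show that this segment has little influence. Let $u$ be smooth on $\Omega$, with $|u|\le M$ and $|\mathcal Lu|\le\epsilon$. Suppose that $|u|\le\epsilon$ on the side $v=1/R$ and on the segment $s=R$, $w\ge0$. Then
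$$|u|\le CR\epsilon+CMe^{-c\sqrt R}\qquad\text{for }s\le R/2.\tag{13}$$

*Proof of (13).* Consider $R/2\le s\le R$ and $-R\le w\le\sqrt R/4$. Put $q=w+\sqrt s$ and $\phi=1/(1+q^2)$. Here
$$\mathcal Lq=(\sqrt s-w)q+O(R^{-1/2}),\qquad \sqrt s-w\ge\sqrt R/3,\qquad 1/2\le z(1+\rho z)^2\le5.$$
With $\xi=q^2/(1+q^2)$, we have $\phi_{qq}/\phi\le-2+10\xi$. It follows that
$$\mathcal L\phi/\phi\le-1+(50-2\sqrt R/3)\xi+O(R^{-1/2})\le-1/2.$$
So, for small $c$,
$$\omega_1=2R^2e^{c(s-R)}\phi+\chi(R/2,\sqrt R/4)$$
is a supersolution on this region.

Define $\omega=\omega_1$ for $w\le-\sqrt R/4$, $\omega=\chi$ for $w\ge\sqrt R/4$, and $\omega=\min(\omega_1,\chi)$ in between. We have $\omega_1<\chi$ at the first junction and $\chi<\omega_1$ at the second. Thus $\omega$ is locally a minimum of supersolutions. The maximum principle applies to it, by using the function that attains the minimum at the point examined.

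By construction, $\omega\ge1$ on the segment $s=R$, $w\le0$, and $\omega\le Ce^{-c\sqrt R}$ on $s=R/2$. Comparing $\pm u$ with $\epsilon\{1+C(R-s)\}+M\omega$ proves (13) at $s=R/2$. Comparison with a linear function of $s$ extends it to smaller $s$. $\square$

**Step 3.** We return to $R=L^3$ and to the coordinates $(s,v)$. We first show that
$$|\partial_s^i\partial_v^jF|\le R^{CR}\quad\text{on }\Omega,\qquad i+j\le R.\tag{14}$$

*Proof of (14).* Put $u_k=\partial_v^kF$ for $k\le2R$. The coefficients in (5) are polynomials of bounded degree. Differentiating $\mathcal LF=0$ therefore gives, on $[-R,3R]\times[0,2/R]$,
$$|(\mathcal L+k\mathcal A'\partial_v)u_k|\le R^C\max_{j\le k}|u_j|.\tag{15}$$
Let $s_k=3R-k$ and $v_k=2/R-k/(2R^2)$. Let $M_k$ be the maximum of $|u_0|,\dots,|u_k|$ on $[-R,s_k]\times[0,v_k]$. We have $M_0\le1$, and we prove that $M_k\le R^CM_{k-1}$.

Let $\Gamma(s')$ be the maximum of $|u_k|$ on $[-R,s']\times[0,v_k]$. It is finite because $F$ is smooth. Take $s_k\le s'<s'+d\le s_{k-1}$, and put $v_*=dR^{-C'}$ with $C'$ large.

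Away from $v=0$ we use the interior gradient estimate for parabolic equations. If $u_s+\tilde{\mathcal A}u_{vv}+\tilde{\mathcal B}u_v=f$ on $[0,1]\times[-1,1]$, where $\tilde{\mathcal A}\ge1/2$ and both coefficients have $C^1$ norm at most $2$, then
$$|u_v(0,0)|\le C(\sup|u|+\sup|f|).$$
This follows from the interior $L^q$ estimates in [15, Chapter VII] and Sobolev embedding. Since $\mathcal A\ge cv^4$, we may apply it to $u_{k-1}$ after rescaling a rectangle of width $(d/R)^C$. We obtain
$$|u_k|\le K_*:=(R/d)^CM_{k-1}\qquad\text{for }s\le s'+d/2,\quad v_*\le v\le v_k.$$

For $v\le v_*$ we have $\mathcal B+k\mathcal A'\ge1/2$. Fix $s_0\le s'$. On $[s_0,s_0+d/2]\times[0,v_*]$, the maximum principle for the operator in (15) gives
$$|u_k|\le K_*+\frac{2(s-s_0)}d\,\Gamma(s'+d)+(v_*-v)\frac{R^C}d\{\Gamma(s'+d)+M_{k-1}\}.$$
The exponent in the last term does not depend on $C'$. Taking $s=s_0$ and $C'$ large, we conclude that
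$$\Gamma(s')\le\tfrac12\Gamma(s'+d)+(R/d)^CM_{k-1}.$$
Iterate from $s'=s_k$ with increments $d=(1-\vartheta)\vartheta^i$, $i\ge0$, where $\vartheta^C=3/4$. The resulting series converges and gives $\Gamma(s_k)\le R^CM_{k-1}$.

Thus $M_{2R}\le R^{CR}$. Differentiating $\mathcal LF=0$ further trades each $s$-derivative for at most two $v$-derivatives and a factor $R^C$. This proves (14). $\square$

We also need an elementary approximation bound. Let $f$ be defined on $[-1,1]$ or $[-1,1]^2$, with all derivatives of order at most $R$ bounded by $\Lambda^R$. After the cosine substitution, $R$ integrations by parts bound its Chebyshev coefficient of index $k\neq0$ by $4(R\Lambda/|k|_\infty)^R$. The corresponding basis polynomial has derivatives up to order two bounded by $|k|_\infty^4$. Truncation at degree $D$ therefore changes $f$ and its first two derivatives by at most
$$12D^6(R\Lambda/D)^R.\tag{16}$$

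Choose $C_1$ large and $D=L^{C_1}$. By (14) and (16), some polynomial of degree $D$ is within $\delta$ of $F$ on $\Omega$, together with its first two derivatives. Since $\sqrt R=L^{3/2}$, the bounds in (12) are below $\delta$ for large $L$. Hence the minimum of (6) is at most $R^C\delta^2$.

On an interval or a rectangle $\Delta$, expansion in Legendre polynomials shows that $\sup|Q|\le(\deg Q+1)^2|\Delta|^{-1/2}\|Q\|_2$ for every polynomial $Q$. The minimizer therefore satisfies
$$|P|\le R^C,\quad |\mathcal LP|\le R^C\delta,\quad |P(s,1/R)|\le R^C\delta,\quad \sup_{v\le1/(2R)}|P(R,v)-1|\le R^C\delta.\tag{17}$$
Applying (12) and (13) to $u=P-F$ gives
$$|P(s,0)-F_0(s)|\le R^C\delta,\qquad |s|\le R/2.\tag{18}$$

**Step 4.** By increasing $C_0$, we may assume that $h$ is smaller than any prescribed power of $1/R$. Put $D_1=\lceil h^{-2/5}\rceil$, so that $D_1\ge L^{C_1}$. We first show that some polynomial $\Pi$ of degree $D_1$ satisfies
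$$|\Pi(y)-G(y)|\le\delta,\qquad |y|\le R.\tag{19}$$
This polynomial is used only in the analysis.

*Proof of (19).* Let $K=\lceil h^{-7/4}\rceil$, which is at most $p/4$. Let $\tilde\lambda$ and $\tilde T$ be the largest eigenvalue and the trace of the leading $K\times K$ block of $\mathbf W$. Define $\tilde Y$ by $p\tilde\lambda/T=(1+\rho)^2(1+\sigma\tilde Y)$, and let $\tilde G$ be its distribution function. We show that $\tilde G$ is close to $G$ and that it is smooth.

For a gamma variable $\xi$ of shape $k$, Chernoff's bound gives
$$\Pr(|\sqrt\xi-\sqrt k|>\eta)\le2e^{-\eta^2/2}.\tag{20}$$
Use this bound, and (12) with $R$ replaced by $h^{-1/3}$. Outside an event of probability $\exp(-h^{-c})$, we have $\sqrt{\lambda_1}\ge\sqrt A+\sqrt B-1$ and, for all $j\ge K/2$,
$$\sqrt{d_j}\le\bar d:=\sqrt A+h^{-1/8},\qquad \sqrt{e_j}\le\bar e:=\sqrt{B-bK/2}+h^{-1/8}.$$
Then $\sqrt{\lambda_1}-\bar d-\bar e\ge ch^{-1/4}$ and $\bar e\le\sqrt B=h^{-3/2}$.

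Let $(\psi_j)$ be the positive unit eigenvector for $\lambda_1$, with $\psi_{p+1}=0$. The eigenvalue equation implies that
$$(2+ch^{5/4})\psi_j\le\psi_{j-1}+\psi_{j+1},\qquad j\ge K/2+1.$$
Backward induction gives $(1+ch^{5/4})\psi_j\le\psi_{j-1}$. Hence $\psi_j\le\exp(-ch^{-1/2})$ for $j\ge K$. The Rayleigh quotient of the truncated vector now gives
$$0\le\lambda_1-\tilde\lambda\le2\bar d\bar e\,\psi_K\psi_{K+1}.$$
Since $\bar d\bar e/\lambda_1\le\rho\le4\sigma/h^2$, we obtain, with $\epsilon=\exp(-h^{-c})$,
$$\tilde G(y-\epsilon)-\epsilon\le G(y)\le\tilde G(y),\qquad |y|\le R.\tag{21}$$

The variable $\tilde T$ is gamma with a shape $\tilde N$ satisfying $AK/2\le\tilde N\le2AK\le N/2$. The beta variable $\tilde T/T$ is independent of $\tilde\lambda/\tilde T$. By the product formula for the gamma function,
$$\big|\mathrm E(\tilde T/T)^{\mathrm i\xi}\big|^2=\prod_{j\ge0}\frac{1+\xi^2/(N+j)^2}{1+\xi^2/(\tilde N+j)^2}\le\Big(1+\frac{\xi^2}{4\tilde N^2}\Big)^{-\lfloor\tilde N\rfloor}\le\Big(1+\frac{c\xi^2}{R\tilde N}\Big)^{-2R}.$$
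For $j\le R$, Fourier inversion bounds the $j$th derivative of the distribution function of $\ln(\tilde\lambda/T)$ by $(CR\tilde N^{1/2})^j$. Since $\sigma^2\tilde N\le2hK$, changing variables gives
$$|\tilde G^{(j)}(y)|\le(CRh^{-3/8})^j,\qquad |y|\le2R.$$
The case $j=1$ and (21) show that $|G-\tilde G|\le\delta/2$ on $[-R,R]$. Finally, apply (16) to $\tilde G$ with $\Lambda=CR^2h^{-3/8}$. The error is at most $12D_1^6h^{R/50}\le\delta/2$. $\square$

Let $Z=(N/T-1)/\sigma$ and $\mathcal Sf(s)=\mathrm Ef\{s+(1+\sigma s)Z\}$. By (4) and independence, $F_0=\mathcal SG$. The operator $\mathcal S$ multiplies $(1+\sigma s)^j$ by $\prod_{i\le j}(1-i/N)^{-1}$, so (7) says that $\mathcal S\widehat G_L=P(\cdot,0)$.

We have $\sigma\sqrt N\ge c/h$. Gamma moment bounds and the Cauchy–Schwarz inequality thus give $\mathrm E|Z|^j\le(Chj)^j$ for $j\le N/4$. In particular, $\Pr(|Z|>1)\le e^{-R}$.

Write $\|\cdot\|$ for the supremum norm on $[-R/2,R/2]$. For a polynomial $Q$ of degree at most $2D_1$, Taylor's formula and Markov's inequality for derivatives of polynomials give
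$$\|\mathcal SQ-Q\|\le\sum_{j\ge1}(CD_1^2h)^j\|Q\|\le\|Q\|/2.\tag{22}$$
By (19), the Cauchy–Schwarz inequality, and (22) with $Q=\Pi^2$,
$$\|\mathcal S\Pi-F_0\|\le\delta+\{1+\|\mathcal S(\Pi^2)\|^{1/2}\}e^{-R/2}\le C\delta.$$
Together with (18), this gives $\|\mathcal S(\Pi-\widehat G_L)\|\le R^C\delta$. By (22), $\|\Pi-\widehat G_L\|\le2R^C\delta$, and the first part of (9) follows.

The identity $F_0=\mathcal SG$ also gives $\Pr(|Y|\ge R/2)\le2\{F_0(-R/4)+1-F_0(R/4)\}$. The second part of (9) now follows from (12).

**Step 5.** We show that, for all $n\ge p\ge2$, accuracy $2^{-L}$ can be reached in $(pL)^C$ operations. We may assume that $1<x<p$.

Separate $\lambda_1$ from the other eigenvalues in (2), as in [13, 14], and put $N'=b(n-1)(p-1)$. The density of $U_{n,p}/p$ at $u\in(0,1)$ is then
$$\kappa_0\,u^{N-N'-1}(1-u)^{N'-1}\;\mathrm E\prod_{i=1}^{p-1}\{1-(1/u-1)\nu_i\}_+^\beta.\tag{23}$$
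Here $\kappa_0$ is a normalizing constant, and $\nu$ is the spectrum of the $(n-1,p-1)$ ensemble divided by its trace. The expectation is nondecreasing in $u$ and is at least $2^{-\beta}$ for $u\ge2/3$. Hence $\kappa_0\le e^{CN}$, and the density is at most
$$e^{CN}(1-u)^{b-1}.\tag{24}$$

Now give $\mu\in[0,1]^p$ a density proportional to $\Phi$, and let $f$ be the density of $S$. By homogeneity,
$$f(r)=f(1)\,r^{N-1}\Pr(U_{n,p}\le p/r),\qquad Np^{-N}\le f(1)\le N.\tag{25}$$
It therefore suffices to compute $f$. We use a differential system of the kind studied by Davis [4] and by Forrester and Kumar [11], which we derive in the form needed.

Let $\phi_k$ be the probability of $k$ successes in independent trials with success probabilities $\mu_1,\dots,\mu_p$. Let $\phi_k^{(i)}$ be the same probability with trial $i$ omitted. Put
$$\psi_k=\sum_i\mu_i(1-\mu_i)\phi_k^{(i)},\qquad q_k^+=a(p-k)+\beta\binom{p-k}2,\qquad q_k^-=k+\beta\binom k2.$$
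Conditioning on one trial at a time gives $(S-k)\phi_k=\psi_k-\psi_{k-1}$. For smooth $H$, integrating $\sum_i\partial_i\{\mu_i(1-\mu_i)\phi_k^{(i)}H(S)\Phi\}$ gives
$$\mathrm E\{\psi_kH'(S)\}=\mathrm E\{(q_{k+1}^-\phi_{k+1}-q_k^+\phi_k)H(S)\}.$$
In this calculation, the pair $i<j$ contributes $\beta\{(1-\mu_i)(1-\mu_j)\phi_k^{(ij)}-\mu_i\mu_j\phi_{k-1}^{(ij)}\}$, with both trials omitted. Consequently,
$$\mathrm E\{(S-k)\phi_kH'(S)\}=\mathrm E\{(\mathbf Q\phi)_kH(S)\},\tag{26}$$
where $(\mathbf Q\phi)_k=q_{k-1}^+\phi_{k-1}-(q_k^++q_k^-)\phi_k+q_{k+1}^-\phi_{k+1}$. The matrix $\mathbf Q$ is the transposed generator of an irreducible birth–death chain on $\{0,\dots,p\}$, and its norm is at most $CN$.

Put $r_0=Cp\{(p+L)/n\}^{1/2}$ with $C$ large. There are two cases.

*Case (a): $r_0>1/4$.* Here $N\le(pL)^C$. Let $\mathbf D=\mathrm{diag}(0,\dots,p)$ and $\mathbf m_l=\mathrm E(S^l\phi)$. By (26), $\mathbf m_0$ is the stationary law of the chain, and $(l-\mathbf Q)\mathbf m_l=l\mathbf D\mathbf m_{l-1}$ determines the other moments. The Cauchy transform $\mathbf c(\zeta)=\mathrm E\{\phi/(\zeta-S)\}$ is thus given by a computable, geometrically convergent series for $|\zeta|\ge2p$. By (26), it also satisfies
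$$(\zeta-\mathbf D)\mathbf c'=-(1+\mathbf Q)\mathbf c.$$

We continue $\mathbf c$ along the points $\zeta_j=r+2p\,\mathrm i\,(3/4)^j$ by successive Taylor expansions, a standard device for linear differential equations [20]. On the disc of radius $(\operatorname{Im}\zeta_j)/2$ about $\zeta_j$, every solution grows by a factor of at most $e^{CN}$. The next point lies at half that radius. Hence $J$ steps with $M$ terms in each series have total error at most $e^{CNJ}2^{-M}$.

By (24) and (25), $f$ is Hölder continuous on $[1/2,p+1]$ with exponent $\min(b,1/2)$ and constant $p^{CN}$. For $1\le r\le p$, the Poisson integral $-\pi^{-1}\operatorname{Im}\sum_k\mathbf c_k(\zeta_J)$ is therefore within $p^{CN}e^{-cJ}$ of $f(r)$. Choose $J$, and then $M$, of size $(pL)^C$. Applying (25) at $r=p/x$ gives the required accuracy.

*Case (b): $r_0\le1/4$.* We have $\sqrt{\lambda_1}\le\max_j\sqrt{d_j}+\max_j\sqrt{e_j}$ and $T\ge p\min_jd_j$. So (20), with $\eta=2\sqrt{p+L}$, gives
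$$\Pr(U_{n,p}>1+r_0/p)\le4^{-L}.\tag{27}$$
For $r<1$, substitute $\mu_i=1-r\nu_i$, where $\nu$ now has density proportional to $\prod_{i<j}|\nu_i-\nu_j|^\beta$ on the unit simplex. With $N_0=q_p^-$, formula (25) becomes
$$\Pr\{U_{n,p}\le p/(p-r)\}\propto r^{N_0-1}\Xi(r),\qquad \Xi(r)=(1-r/p)^{1-N}\,\mathrm E\prod_i(1-r\nu_i)^{a-1}.$$
For complex $|r|\le2r_0$, the logarithm of the integrand, including the prefactor, is $O(p|r|+n|r|^2)$. This is at most $(pL)^C$. Therefore $(pL)^C$ Taylor terms give $\Xi$ with relative error $4^{-L}$ on $[0,r_0]$.

These terms can be computed from (26). At $p-r$, the density of $S$ weighted by $\phi_k$ is a common constant times $r^{N_0-1}\sum_lc_{k,l}r^l$, where $c_{k,0}=\mathbf 1(k=p)$. Equation (26) gives
$$(N_0+l)\{(p-k)c_{k,l+1}-c_{k,l}\}=(\mathbf Qc_{\cdot,l})_k.$$
For $k<p$ this determines $c_{k,l+1}$. For $k=p$ it reads $lc_{p,l}=-ac_{p-1,l}$, which determines the remaining coefficient. Summing over $k$ and multiplying by the binomial series of $(1-r/p)^{1-N}$ gives the Taylor series of $\Xi$.

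Put $r=p-p/x$. By (27), up to an error $O(4^{-L})$, the probability $\Pr(U_{n,p}\le x)$ equals $(r/r_0)^{N_0-1}\Xi(r)/\Xi(r_0)$ if $r\le r_0$, and equals $1$ otherwise. This completes Case (b).

Steps 4 and 5 prove the statement on absolute error. For relative error, increase $L$ until the output exceeds $(1+1/\varepsilon)2^{-L}$. This happens once $2^{-L}<\varepsilon\alpha_{n,p}(x)/3$. $\square$

## 5. Proofs of Theorem 2 and Corollary 1

We first bound $g$ from below in terms of $G$, and then analyze Algorithm 2.

**Step 1.** For each integer $m\ge C_2$, we construct an explicit interval $J_m\subset[-m^C,m^C]$ with $\Pr(Y\notin J_m)\le2^{-m}$ and the following property. Let $I$ be a cell of level $k\ge m^{C_2}$ whose left neighbor $I^-$ meets $J_m$. Then
$$g(y)\ge(1-4^{-m})\,2^k\Pr(Y\in I^-)-4^{-m},\qquad y\in I.\tag{28}$$

*Proof of (28).* Write $u=(1+\rho)^2(1+\sigma y)/p$. The expectation in (23) is nondecreasing in $u$. Since $N-N'\ge A$, the logarithmic derivative in $u$ of the remaining factor is at least $-\{A(pu-1)+1\}/\{u(1-u)\}$. On the support $u\ge1/p$, and we have $du/dy=\rho h^2/p$ and $pu-1\le3\rho+\rho h^2|y|$. Therefore, on any interval where $u<1$,
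$$g(y)\ge e^{-\Lambda(y-y')}g(y')\quad(y'<y),\qquad \Lambda=\sup\frac{Cp(1+|y|)}{1-u},\tag{29}$$
with the supremum taken over that interval.

Suppose first that $p<m^{C_0}$, and take $L=m$ in the definition of $r_0$. Let $J_m$ correspond to $1\le U_{n,p}\le x_m$, where
$$x_m=1+r_0/p\ \text{ if }r_0\le1/4,\qquad x_m=p(1-2^{-m^C})\ \text{ otherwise}.$$
The probability bound follows from (27) or (24), and the bound on the endpoints follows from (3). Within distance $2^{1-k}$ of $J_m$ we have $\Lambda\le2^{m^C}$. For large $C_2$, averaging (29) over $y'\in I^-$ gives (28).

Suppose next that $p\ge m^{C_0}$, and take $J_m=[-m^3/2,m^3/2]$. The probability bound is (9), and $\Lambda\le Cp^2$ near $J_m$. If $2^{-k}\le p^{-4}$, then $\Lambda2^{-k}\le C2^{-k/2}$, and (29) again suffices.

Otherwise, let $k'>k$ be the least integer with $2^{-k'}\le p^{-4}$. Let $\bar g_i$ be the average of $g$ on $[y-2^{-i},y]$. By (29),
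$$g(y)\ge(1-4^{-m})\bar g_{k'}.$$
For $k\le i\le k'$, we have $p\ge(3i)^{C_0}$, because $i\le4\log_2p+1$ and $p$ is large. Thus (9) applies with $L=3i$. By Markov's inequality for polynomials, $G$ is within $8^{-i}$ of a polynomial whose second derivative near $J_m$ is at most $i^C$.

It follows that the averages of $g$ over any two subintervals of $[y-2^{1-i},y]$ of length at least $2^{-i-1}$ differ by at most $i^C2^{-i}$. Summing over the scales gives
$$|\bar g_{k'}-2^k\Pr(Y\in I^-)|\le2\sum_{i\ge k}i^C2^{-i}\le4^{-m}.\tag{30}$$
This proves (28). $\square$

We can now define the heights. For a cell $I$ of level $k$, let $m$ be the largest integer with $m^{C_2}\le k$. If $m\ge C_2$ and $I^-$ meets $J_m$, use Theorem 1 to compute a number $\hat\pi$ within $2^{-k}4^{-m}$ of $\Pr(Y\in I^-)$, and put
$$\ell^*(I)=(1-4^{-m})2^k\hat\pi-2\cdot4^{-m}.$$
Otherwise put $\ell^*(I)=0$. Let $\ell(I)$ be the maximum of $\ell^*$ over $I$ and the cells that contain it.

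By (28), $0\le\ell(I)\le g$ on $I$. The total mass at level $k$ is at least
$$(1-4^{-m})(1-2^{-m})-3\cdot4^{-m}(|J_m|+2)\ge1-C2^{-m}.$$
This proves (8).

**Step 2.** Let $I^*$ be the parent of the cell $I$, with $\ell(I^*)=0$ at level zero. By induction, the values of $V$ for which Algorithm 2 visits $I$ form an interval of length $\int_Ig-\ell(I^*)|I|$, and $W$ is the position of $V$ in that interval. The algorithm therefore stops at $I$ with probability $\{\ell(I)-\ell(I^*)\}|I|$.

Summing these probabilities, (8) shows that the algorithm stops almost surely. The density of the sampled $Y$ at $y$ is the increasing limit of $\ell(I)$ over the cells containing $y$. This limit is at most $g$ and integrates to one, so it equals $g$ almost everywhere.

Now fix $m$ and put $k=m^{C_2}$. Except with probability $C2^{-m}$, the initial search ends at an integer $i$ with $|i|\le m^C$, and the algorithm stops by level $k$. Every comparison is then between $V$ and one of at most $m^C2^k$ deterministic thresholds. Each threshold is a computable number plus a signed sum of $O(k)$ values of $G$.

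The probability that $V$ lies within $4^{-k}$ of some threshold is at most $m^C2^{-k}$. Outside this event, Theorem 1 with $L=O(k)$ decides every comparison. Hence $\Pr(\mathcal N>m^C)\le C2^{-m}$, uniformly in $n$ and $p$. This proves Theorem 2. $\square$

*Proof of Corollary 1.* Take $n=p$. By [17, Theorem 1.4], $2^{-4/3}p^{-1/3}(\lambda_1/b-4p)$ converges in law to the Tracy–Widom variable $\mathrm{TW}_\beta$, in the normalization of that paper. Equivalently, $X$ converges to $(2\beta)^{2/3}\mathrm{TW}_\beta$. Let $G_\infty$ be the distribution function of this limit.

Run Steps 1 and 2 of Algorithm 1 with $n=p$ so large that $h\le\delta$. Increasing $n=p$ further changes the coefficients of (5) by at most $R^C\delta$. By (17) and Markov's inequality for polynomials, the first two derivatives of $P$ are at most $R^C$. Thus the same polynomial satisfies (17), and hence (18), for all larger $n=p$. Passing to the limit and using (12), we obtain (9) for $G_\infty$, with $P(\cdot,0)$ in place of $\widehat G_L$, for every large $L$. This proves the first statement.

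The comparison of averages leading to (30) now holds at every scale. The difference quotients of $G_\infty$ therefore converge uniformly on compact sets to a density, which satisfies (28) with $J_m=[-m^3/2,m^3/2]$. The construction of $\ell$ and Step 2 above then apply without change. $\square$
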